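# The Cost of a Finite-State Model on Most Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*— Weinberger, Merhav, and Feder proved that, relative to a fixed machine with $k$ states and $\alpha$ letters, every probability assignment scheme has regret at least $(K/2-\varepsilon)\log n$ on most sequences of most types, where $K=k(\alpha-1)$ and $n\to\infty$. We determine this regret to within a constant per parameter, with the machine allowed to grow with $n$. For every strongly connected machine and $n\ge(k\alpha)^6$, it is given by the centroid of a flow polytope. For Markov machines of every order and alphabet size, it is $(K/2)\log(n/k\alpha)$ as soon as $n\ge k\alpha$. If the scheme is not told the next-state function, the bound rises to $(K/2)\log(nk)$ for most permutation machines, for fixed $\alpha$ and $k\alpha\le n^{1-\varepsilon}$. This also determines the minimax regret of the class of all $k$-state machines. The bounds are attained by strongly sequential schemes.**

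***Index Terms*—Universal coding, individual sequences, finite-state machines, minimum description length, method of types, regret.**

## I. Introduction

A sequential probability assignment scheme reads a sequence $x=x_1\cdots x_n$ and announces a distribution for each letter before seeing it. The product of the probabilities given to the actual letters determines a code length, or the wealth of a gambler. The *regret* of the scheme is the amount by which the logarithm of this product falls short of the best value, in hindsight, in a reference family.

Suppose that the family consists of the schemes driven by a finite-state machine (FSM) with $k$ states and $\alpha$ letters. It has $K=k(\alpha-1)$ free parameters. The main theorem of Weinberger, Merhav, and Feder [23, Theorem 1] says that, if the machine is strongly connected, every scheme has regret at least

$$\left(\frac K2-\varepsilon\right)\log n \tag{1}$$

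on most sequences of most types. This is an individual-sequence form of Rissanen's bound [17], and it supports the penalty $(K/2)\log n$ of the minimum description length (MDL) principle.

The bound (1) is asymptotic, and the machine is held fixed. Its proof uses a compactness argument and an unspecified constant in the number of types, so it does not control terms of order $K\log k$. These are of leading order when $k$ is a power of $n$.

Our first result is an explicit lower bound that holds for every machine and every length. From it and the counting estimates behind it, we find the smallest regret achievable on most sequences of most types. For every strongly connected machine and $n\ge(k\alpha)^6$, this regret is

$$\frac K2\log n+\Phi(c)+O(K), \tag{2}$$

where $c$ is the centroid of the polytope of stationary edge distributions and $\Phi$ is the elementary function (7). For Markov machines of any order, and all $n\ge k\alpha$, it is

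$$\frac K2\log\frac{n}{k\alpha}+O(K). \tag{3}$$

The implied constants in (2) and (3) are absolute.

Our second result concerns a scheme that is not told the machine, as in twice-universal coding [18], [23]. Fix $\alpha$ and $\varepsilon$, and let $k\alpha\le n^{1-\varepsilon}$. For most machines in which each letter permutes the states, and most sequences of most types, the regret is at least

$$\frac K2\log(nk)-O(K). \tag{4}$$

One scheme attains this value, up to $O(K)$, for all machines and all sequences. Thus, for $k=n^\lambda$ with $0<\lambda<1$, a parameter costs $\frac{1-\lambda}2\log n$ in a known Markov machine and $\frac{1+\lambda}2\log n$ in an unknown machine. The classical penalty is too large in the first case and too small in the second.

Section II gives the lower bounds for a known machine and compares them with earlier work. Section III shows that they are achievable. Section IV treats unknown machines. The longer proofs of lemmas are in the appendices.

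## II. Statement of the Problem and Performance Bounds

Let $A$ be an alphabet of $\alpha\ge2$ letters. On input $x\in A^n$, an FSM $F=(S,k,f,z_0)$ with $|S|=k$ passes through the states $z_i=f(z_{i-1},x_i)$. Its graph has an edge $e=(z,a)$ from $z$ to $f(z,a)$ for each pair in $E=S\times A$. We write

$$m=k\alpha,\qquad K=m-k,\qquad \nu=n/m,$$

so that $m/2\le K<m$. Logarithms are natural, with base $\mathrm e$, and $C$ denotes an absolute constant that may change between statements.

Let $\mu(e)$ be the number of times $x$ traverses $e$. Put $\mu(z)=\sum_a\mu(z,a)$, and write $\mu^+=\max(\mu,1)$ for both edges and states. The *type* $T=T(x)$ is the set of sequences with the same edge counts as $x$. The counts determine the final state $z_n$. Let $N$ be the number of types.

The largest probability that a scheme driven by $F$ can give to $x$ is

$$P_F(x)=\prod_{(z,a):\,\mu(z,a)>0}\left(\frac{\mu(z,a)}{\mu(z)}\right)^{\mu(z,a)} .$$

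In the lower bounds, a scheme $\mathcal M$ is any distribution $P_{\mathcal M}$ on $A^n$. In this section it may depend on both $n$ and $F$. Its regret is

$$r_{\mathcal M}(x|F)=\log\frac{P_F(x)}{P_{\mathcal M}(x)}. \tag{5}$$

As in [23], exceptional sets are measured by choosing a type uniformly and then a sequence uniformly within it, that is, by

$$U_F(x)=\frac1{N|T(x)|}. \tag{6}$$

By Markov's inequality, a set of measure $\delta\delta'$ fills more than a fraction $\delta$ of a type for at most a fraction $\delta'$ of the types.

Put $w(T)=|T|P_F(x)$ for $x\in T$. The starting point is [23, Lemma 1], in the following form.

*Lemma 1:* For every $\mathcal M$ and $t>0$,
$$U_F\{r_{\mathcal M}(x|F)<\log (Nw(T(x)))-t\}\le\mathrm e^{-t}.$$

*Proof:* Each $x$ in this set has $U_F(x)<\mathrm e^{-t}P_{\mathcal M}(x)$. Sum over $x$. Q.E.D.

For a positive vector $y$ indexed by the edges, define

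$$\Phi(y)=\frac12\sum_{z\in S}\Big[\sum_{a\in A}\log y(z,a)-\max_{a\in A}\log y(z,a)\Big]. \tag{7}$$

Thus $\Phi$ charges half the logarithm of each entry, except for the largest entry at each state. In particular, $\Phi(ny)=(K/2)\log n+\Phi(y)$.

*Theorem 1:* For every FSM $F$, every $n\ge1$, every scheme $\mathcal M$, and every $t>0$,

$$U_F\Big\{r_{\mathcal M}(x|F)<\Phi(\mu^+)-\log\frac n{\mu^+(z_n)}-3m-t\Big\}\le \mathrm e^{-t}. \tag{8}$$

To obtain thresholds that do not depend on $x$, let $F$ be strongly connected. For $v\in\mathbb R^E$, let $|v|=\sum_ev(e)$, and let $\partial v(z)$ be the total of $v$ on the edges leaving $z$ minus its total on the edges entering $z$. The polytope

$$\mathcal P=\{p\ge0:\ \partial p=0,\ |p|=1\}$$

has dimension $K$. Let $c$ be its centroid, the mean of the uniform distribution on $\mathcal P$.

Call $F$ *balanced* if exactly $\alpha$ edges enter each state. Forests and spanning trees are sets of edges taken without regard to direction; a loop, or two edges with the same ends, counts as a cycle. Let $\beta$ be the minimum of $|B\cap B'|$ over pairs of spanning trees, so that $0\le\beta\le k-1$.

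*Theorem 2:* Let $F$ be strongly connected, let $\mathcal M$ be any scheme, and let $t\ge1$.

a) If $n\ge m^6$, then
$$U_F\Big\{r_{\mathcal M}(x|F)<\frac K2\log n+\Phi(c)-Cmt\Big\}\le\mathrm e^{-t}. \tag{9}$$

b) If $F$ is balanced and $n\ge m$, then
$$U_F\Big\{r_{\mathcal M}(x|F)<\frac K2\log\frac nm-Cm-C(\beta+1)(t+\log m)\Big\}\le\mathrm e^{-t}. \tag{10}$$

The Markov machine of order $r$, whose state is the last $r$ letters, is balanced. Its edges with label $a$, apart from the loop at $a\cdots a$, form a spanning tree. Two letters therefore give disjoint trees, and $\beta=0$. For this machine, (10) gives the threshold $(K/2)\log(n/m)-C(m+t)$, uniformly in $r$, $\alpha$, and $n\ge m$.

The proofs require three estimates, established in Appendices A–C. They concern the size of a type, the number of types near a given one, and the counts of a typical type.

*Lemma 2:* For every FSM, every type $T$, and every forest $B$,

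$$w(T)\ge2^{-k}\mathrm e^{-m}\,\frac{\mu^+(z_n)\prod_{e\in B}\mu^+(e)}{\big(\prod_{z\in S}\mu^+(z)\prod_{e\in E}\mu^+(e)\big)^{1/2}}. \tag{11}$$

*Lemma 3:* Let $\mu$ be the count vector of a type, and let $u$ be an integer vector with $0\le u(e)<\mu^+(e)$. There is a forest $B$ such that at least

$$\frac1{3^mn}\prod_{e\notin B}(u(e)+1)$$

types have counts $\mu'$ satisfying $|\mu'(e)-\mu(e)|\le u(e)$ for all $e$.

*Lemma 4:* If $F$ is strongly connected, then $c(e)\ge m^{-2}$ for every edge $e$. If also $n\ge m^6$, then for every $e$ and every $y\ge0$,

$$U_F\Big\{\Big|\log\frac{\mu^+(e)}{nc(e)}\Big|>y\Big\}\le12\,\mathrm e^{-y/6}.$$

*Proof of Theorem 1:* Apply Lemma 3 with $u=\mu^+-1$, and use the resulting forest in Lemma 2. For every type, this gives

$$Nw(T)\ge(3\mathrm e)^{-m}2^{-k}\,\frac{\mu^+(z_n)}n\left(\frac{\prod_e\mu^+(e)}{\prod_z\mu^+(z)}\right)^{1/2}.$$

Since $\mu^+(z)\le\alpha\max_a\mu^+(z,a)$, the last factor is at least $\alpha^{-k/2}\exp\Phi(\mu^+)$. Also, $(2\sqrt\alpha)^k\le2^m$ and $6\mathrm e<\mathrm e^3$. Lemma 1 now gives (8). Q.E.D.

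*Proof of Theorem 2:* a) For a positive vector $p$, put

$$D_p(x)=\sum_{e\in E}\Big|\log\frac{\mu^+(e)}{np(e)}\Big| .$$

Each bracket in (7) equals $\min_b\sum_{a\ne b}\log y(z,a)$. Hence

$$|\Phi(\mu^+)-\Phi(np)|\le D_p(x)/2. \tag{12}$$

Integrating the tail in Lemma 4 and applying Jensen's inequality to the $m$ summands, we find that $\exp(D_c/(12m))$ has mean at most $13$ under $U_F$. Consequently,

$$U_F\{D_c(x)>12m(t+4)\}\le\mathrm e^{-t}/2. \tag{13}$$

Any edge leaving $z_n$ shows that $\log(n/\mu^+(z_n))\le2\log m+D_c(x)$. Combine this with (12), (13), and Theorem 1 with $t+1$ in place of $t$.

b) The graph has an Euler circuit. Following it repeatedly for $n$ steps gives a type with all counts at least $\lfloor\nu\rfloor$. Apply Lemma 3 with the constant vector $u=\lfloor\lfloor\nu\rfloor/2\rfloor$. We have $u+1\ge\nu/2$, and a forest omits at least $K+1$ edges. Therefore

$$\#\{\text{types with all counts}\ge\nu/4\}\ge\frac{(\nu/2)^{K+1}}{3^mn}\ge\mathrm e^{-3m}\nu^K. \tag{14}$$

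Next, take spanning trees $B,B'$ with $\beta$ common edges, and multiply the two corresponding inequalities (11):

$$w(T)^2\ge4^{-k}\mathrm e^{-2m}\,\frac{\mu^+(z_n)\prod_{e\in B\cap B'}\mu^+(e)}{\prod_{z\ne z_n}\mu^+(z)\prod_{e\notin B\cup B'}\mu^+(e)}.$$

The denominator has $K+1+\beta$ factors, whose sum is at most $4n$. Since $y\le\nu\,\mathrm e^{y/\nu}$, their product is at most $\nu^{K+1+\beta}\mathrm e^{4m}$. With $\mu_{\min}=\min_e\mu^+(e)$, we obtain

$$w(T)\ge\mathrm e^{-4m}\nu^{-K/2}(\mu_{\min}/\nu)^{(\beta+1)/2}. \tag{15}$$

Finally, $\log(\nu/\mu_{\min})\le C(t+\log m)$ outside a set of measure $\mathrm e^{-t}/2$. For $n<m^6$ this holds because $\mu_{\min}\ge1$. For $n\ge m^6$ it follows from Lemma 4 and a union bound over the edges. Substituting (14) and (15) in Lemma 1, with $t+1$ in place of $t$, gives (10). Q.E.D.

*Comparison with previously reported results:* Theorem 1 contains the theorem of [23]. Fix a strongly connected $F$ and take $t=(\varepsilon/2)\log n$ in (8). The exceptional set fills more than a fraction $n^{-\varepsilon/3}$ of a type for at most a fraction $n^{-\varepsilon/6}$ of the types. By the proof of Theorem 2a), the threshold exceeds (1) on all but a polynomially small fraction of the types. Moreover, (9) allows $\varepsilon\log n$ to be replaced by any function tending to infinity.

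We know of no earlier version of this converse that is uniform in the machine; recent work such as [13, Theorem 3.3] uses it in its original form. The strong converses in [3], [5], [16], and [17] concern the expected redundancy of most sources.

For Markov models of fixed order and alphabet, the minimax regret is known through its constant term [11], [21], which is more precise than our estimates in that regime. Markov and context-tree types are counted asymptotically in [10] and [15]. For growing alphabets, the memoryless case is treated in [20].

For models with memory, the closest nonasymptotic lower bounds that we know pass through the expected redundancy. For first-order chains, Davisson's bound [4] is nontrivial only when $n\gg\alpha^2\log\alpha$, as noted in [22]. Tatwawadi, Jiao, and Weissman [22] obtain $(K/4)\log(n/m)-O(m)$ for large $\alpha$. Han, Jana, and Wu [7] obtain the order of magnitude for chains of order $r$, with constants depending on $r$. For the regret, (10) gives the exact coefficient $K/2$ for all orders and alphabets at once, and gives it on most sequences. We make no claim about the expected redundancy.

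## III. Achievability by the "Mixture" Approach

A scheme is *strongly sequential* if its conditional probabilities do not depend on $n$. The next theorem matches the three bounds of Section II. Write $D(x)$ for $D_p(x)$ with $p\equiv1/m$.

*Theorem 3:* For every FSM $F$, each of the following holds for a suitable strongly sequential scheme $\mathcal M$.

a) For all $n$ and $x$,
$$r_{\mathcal M}(x|F)\le\Phi(\mu^+)+2m\log\big(3+\log(1+\nu)\big)+5m .$$

b) If $F$ is strongly connected, then for all $n\ge m^6$ and $t\ge1$,
$$U_F\Big\{r_{\mathcal M}(x|F)>\frac K2\log n+\Phi(c)+Cmt\Big\}\le\mathrm e^{-t}.$$

c) For all $n\ge m$ and all $x$,
$$r_{\mathcal M}(x|F)\le\frac K2\log\frac nm-\frac{D(x)}8+8m. \tag{16}$$

Together with Theorem 2, parts b) and c) prove (2) and (3). Without the term $-D(x)/8$, a bound of the form (16) is given by the Krichevsky–Trofimov mixture [14]. We need that term in Section IV.

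For $\xi\in\mathbb R^E$, let $P_\xi$ be the scheme driven by $F$ whose probability for letter $a$ at state $z$ is proportional to $\exp\xi(z,a)$. For a density $\omega$ on $\mathbb R^E$, let $\mathcal M(\omega)$ be the mixture $\int P_\xi\,\omega(\xi)\,d\xi$.

*Lemma 5:* For each $x$ there is a set $\Xi(x)\subset\mathbb R^E$ with two properties. First, for $\xi\in\Xi(x)$, the differences $\delta(e)=\xi(e)-\log\mu^+(e)$ satisfy

$$|\delta(e)|\le2,\qquad|\delta(z,a)-\delta(z,b)|\le\mu^+(z,a)^{-1/2}+\mu^+(z,b)^{-1/2}. \tag{17}$$

Second, for every density $\omega$,

$$r_{\mathcal M(\omega)}(x|F)\le\Phi(\mu^+)+3m-\log\inf_{\Xi(x)}\omega. \tag{18}$$

*Proof:* Let $a_z$ be a most frequent letter at $z$, and put $\delta'(z,a)=\delta(z,a)-\delta(z,a_z)$. Define $\Xi(x)$ by the conditions $|\delta(z,a_z)|\le1$ and $|\delta'(e)|\le\mu^+(e)^{-1/2}$. Then (17) holds, and $\Xi(x)$ has volume $2^m\exp(-\Phi(\mu^+))$.

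At each state, the probabilities of $P_\xi$ are proportional to $y(e)=\mu^+(e)\exp\delta'(e)$. Applying $\log s\le s-1$ to the normalizing sums gives

$$\log\frac{P_F(x)}{P_\xi(x)}\le\sum_e\Big[\mu(e)\log\frac{\mu(e)}{y(e)}+y(e)-\mu(e)\Big].$$

On $\Xi(x)$, a term with $\mu\ge1$ equals $\mu(\mathrm e^{\delta'}-1-\delta')\le\mu\delta'^2\le1$. A term with $\mu=0$ equals $\mathrm e^{\delta'}<3$. Thus $P_\xi(x)\ge\mathrm e^{-3m}P_F(x)$ on $\Xi(x)$, and integration gives (18). Q.E.D.

*Proof of Theorem 3:* a) Let $\omega$ be a product of standard Cauchy densities. By (17),

$$-\log\inf_{\Xi(x)}\omega\le m\log\pi+2\sum_e\log(3+\log\mu^+(e)).$$

The average of the $\mu^+(e)$ is at most $1+\nu$. Apply Jensen's inequality and (18).

For the other two parts, use

$$\omega_p(\xi)=\prod_e\frac1{16}\exp\Big(-\frac{|\xi(e)-\log(np(e))|}8\Big).$$

Adding a constant to every coordinate of $\xi$ leaves $P_\xi$ unchanged, so $\mathcal M(\omega_p)$ does not depend on $n$. By (17), the right-hand side of (18) is at most

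$$\Phi(\mu^+)+D_p(x)/8+6.5m. \tag{19}$$

b) Take $p=c$, and apply (12) and (13).

c) Take $p\equiv1/m$, and put $\ell_e=\log(\mu^+(e)/\nu)$. The positive parts of the $\ell_e$ sum to at most $\sum_e\mu^+(e)/\nu\le2m$. The negative parts therefore sum to at least $D-2m$. Omitting the largest $\ell_e$ at each state retains at least half of the latter sum. Hence

$$\Phi(\mu^+)-\frac K2\log\nu\le m-\frac{D-2m}4 .$$

Substitution in (19) gives (16). Q.E.D.

*Corollary 1:* For every balanced, strongly connected $F$ and every $n\ge m$,

$$\Big|\min_{\mathcal M}\max_xr_{\mathcal M}(x|F)-\frac K2\log\frac nm\Big|\le8m .$$

*Proof:* The upper bound is (16). The minimax regret equals $\log\sum_xP_F(x)=\log\sum_Tw(T)$ [19]. Summing (15) over the types counted in (14) gives at least $\mathrm e^{-7m}2^{-k}\nu^{K/2}$. Q.E.D.

For Markov machines, then, most sequences of most types are as hard as the worst sequence, up to $O(K)$.

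This is not so for every machine. Let $\alpha=2$ and $S=\mathbb Z_k$, and let $f(z,0)=z$ and $f(z,1)=z+1$. Here $\mathcal P$ is a simplex whose vertices are the $k$ loops and the normalized ring. Its centroid gives weight $1/(k+1)$ to each loop and $1/(k(k+1))$ to each ring edge. For $n\ge m^6$, the threshold (2) is $(k/2)\log(n/k^2)+O(k)$, whereas the minimax regret is $(k/2)\log(n/k)+O(k)$. Comparison with (3) also shows that no function of $n$, $k$, and $\alpha$ alone can replace (2).

## IV. Application to Machines of Unknown Structure

We now require one scheme to compete with all machines. A *permutation machine* is an FSM in which $f(\cdot,a)$ is a permutation for each letter $a$. Let $\mathcal J$ be the set of strongly connected permutation machines with $S=\{1,\dots,k\}$ and $z_0=1$. We measure sets of pairs by

$$W(F,x)=U_F(x)/|\mathcal J| .$$

Thus "most" now refers to most machines in $\mathcal J$, most types, and most sequences.

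*Theorem 4:*

a) For each $\alpha$, there is a strongly sequential scheme $\mathcal M$ such that, for every FSM $F$, every $n\ge m$, and every $x$,
$$r_{\mathcal M}(x|F)\le\frac K2\log\frac{nk}\alpha+10m .$$

b) Fix $\alpha$ and $0<\varepsilon<1$. There is a constant $C'=C'(\alpha,\varepsilon)$ with the following property. If $k\ge2$, $m\le n^{1-\varepsilon}$, and $t\ge1$, then every scheme $\mathcal M$, which may depend on $n$ and $k$ but not on $F$, satisfies
$$W\Big\{r_{\mathcal M}(x|F)<\frac K2\log\frac{nk}\alpha-C'(m+t^2)\Big\}\le\mathrm e^{-t}. \tag{20}$$

Part a) uses the two-level mixture of [18], [23]. The term $K\log k$ that it adds is familiar from the counting and the VC dimension of automata [9]. The new assertion is b): this term and the parameter cost (3) must both be paid in full on the same sequences. It rests on the next lemma, proved in Appendix D, which says that a typical sequence nearly determines its machine up to the names of the states.

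*Lemma 6:* Under the assumptions of Theorem 4b), put $h=m+t^2$. There are a constant $C_1=C_1(\alpha,\varepsilon)$ and a set $\mathcal G$ of pairs with $W(\mathcal G)\ge1-5\mathrm e^{-t}$ such that:

i) $U_F(x)\le\mathrm e^{C_1h}\nu^{-K/2}P_F(x)$ for all $(F,x)\in\mathcal G$;

ii) for each $x$, at most $k!\,\mathrm e^{C_1h}$ machines $F$ have $(F,x)\in\mathcal G$.

*Proof of Theorem 4:* a) The bound increases with $k$, so we may discard the states that cannot be reached from $z_0$. A machine with $k$ reachable states has $(k-1)!$ distinct labelings with $z_0=1$. There are therefore at most $k^m/(k-1)!\le k^{K+1}\mathrm e^k$ such machines up to isomorphism. Divide the weight $2^{-k}$ equally among them, for every $k\ge1$, and mix the schemes of Theorem 3c). This adds at most $K\log k+3k$ to (16).

b) Suppose that $(F,x)\in\mathcal G$ and

$$r_{\mathcal M}(x|F)<\frac K2\log\nu+\log\frac{|\mathcal J|}{k!}-2C_1h-t. \tag{21}$$

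By i), $W(F,x)<P_{\mathcal M}(x)\,\mathrm e^{-C_1h-t}/k!$. By ii), these pairs have total measure at most $\mathrm e^{-t}$. Thus (21) holds on a set of measure at most $6\mathrm e^{-t}$.

A permutation machine is strongly connected whenever its first letter acts as a single cycle. Hence $|\mathcal J|\ge(k!)^\alpha/k$, and $\log(|\mathcal J|/k!)\ge K\log k-2m$. Since $(K/2)\log\nu+K\log k=(K/2)\log(nk/\alpha)$, replacing $t$ by $t+2$ gives (20). Q.E.D.

Taking $t=1$ yields the minimax regret of the whole class.

*Corollary 2:* For fixed $\alpha$ and $\varepsilon$, uniformly over $k\ge2$ and $n$ with $k\alpha\le n^{1-\varepsilon}$,

$$\min_{\mathcal M}\ \max_{F:\,|S|\le k}\ \max_{x\in A^n}r_{\mathcal M}(x|F)=\frac{k(\alpha-1)}2\log(nk)+O(k).$$

We have not treated the range $k=n^{1-o(1)}$ in Corollary 2, nor shown that (20) holds with $\mathcal J$ replaced by the set of all strongly connected machines. The exponent $6$ in Theorem 2a) has not been optimized.

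## Appendix A: A Lower Bound on the Size of Every Type

We prove Lemma 2 by comparing the determinant in Whittle's formula with an undirected Laplacian. For a comparison of this kind for Eulerian digraphs, see [1].

Let $V=\{z_0,\dots,z_n\}$, and let $M(y,z)$ count the transitions from $y$ to $z$. Let $L$ be the matrix $\operatorname{diag}(\mu(z))-M$ restricted to $V\setminus\{z_n\}$. Whittle's formula [24] states that

$$|T|=\frac{\det L}{\prod_{z\ne z_n}\mu^+(z)}\ \prod_{z\in S}\frac{\mu(z)!}{\prod_a\mu(z,a)!}, \tag{A.1}$$

where an empty determinant is $1$. This is [23, (A.1)] with its cofactor replaced by the principal one. The two are equal because the rows indexed by $V\setminus\{z_n\}$ sum to zero over $V$.

Let $L_0$ be the Laplacian of the undirected multigraph on $V$ with edge weights $\mu(e)$, with the row and column of $z_n$ deleted. This graph is connected, so $L_0$ is positive definite. Since $\partial\mu(z)\ge0$ for $z\ne z_n$,

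$$\frac{L+L^{\mathsf T}}2=\frac{L_0+\operatorname{diag}(\partial\mu)}2\succeq\frac{L_0}2 .$$

The Ostrowski–Taussky inequality [8, Sec. 7.8] says that a real matrix with positive definite symmetric part has determinant at least that of its symmetric part. Thus $\det L\ge2^{-k}\det L_0$.

By the matrix-tree theorem, $\det L_0$ is the sum, over the spanning trees on $V$, of the products of their weights. The edges of $B$ with positive count extend to such a tree, using edges of weight at least $1$. Hence

$$\det L\ge2^{-k}\prod_{e\in B}\mu^+(e). \tag{A.2}$$

Put $s(j)=j!\,\mathrm e^j/j^j$, with $s(0)=1$. The last product in (A.1), multiplied by $P_F(x)$, equals $\prod_zs(\mu(z))/\prod_es(\mu(e))$. Stirling's inequalities give $\sqrt{j^+}\le s(j)\le\mathrm e\sqrt{j^+}$, where $j^+=\max(j,1)$. With (A.2), this proves (11). Q.E.D.

## Appendix B: Proof of Lemma 3

The argument adapts the relation between forests and score vectors [12]. Let $Y$ be the set of integer vectors $y$ with $0\le y\le u$. Call $e$ *interior* for $y$ if $0<y(e)<u(e)$.

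If the interior edges contain an undirected cycle, push integer flow around it until some edge reaches a bound. This preserves $\partial y$ and reduces the number of interior edges. Every value of $\partial y$ on $Y$ is therefore attained by a vector whose interior edges form a forest.

Such a vector is specified by marking each edge as zero, full, or interior, and listing the interior values. So $\partial y$ takes at most $3^m\prod_{e\in B}(u(e)+1)$ values, where $B$ is a forest maximizing this product. The sum $|y|$ takes at most $|u|+1\le n$ values. Consequently, at least $3^{-m}n^{-1}\prod_{e\notin B}(u(e)+1)$ vectors of $Y$ share one value of $(\partial y,|y|)$.

Fix one of them, $y_0$. For each of them, $\mu'=\mu+y-y_0$ is a nonnegative integer vector with $|\mu'|=n$ and $\partial\mu'=\partial\mu$. It has the same support as $\mu$, because $u<\mu^+$. By Euler's theorem, it is the count vector of a walk from $z_0$. Q.E.D.

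## Appendix C: Proof of Lemma 4

*The uniform distribution on $\mathcal P$:* Let $p$ be uniform on $\mathcal P$, and fix an edge $e$. Normalizing a simple directed cycle through $e$ gives a point $p_e\in\mathcal P$ with $p_e(e)\ge1/k$. For $0\le u\le1$, the set $up_e+(1-u)\mathcal P$ lies in $\mathcal P$, so $\Pr\{p(e)\ge u/k\}\ge(1-u)^K$. Integration gives

$$c(e)\ge\frac1{k(K+1)}\ge m^{-2}.$$

By the Brunn–Minkowski inequality, $G(u)=\Pr\{p(e)>uc(e)\}$ is log-concave. Also $G(0)=1$ and $\int_0^\infty G=1$. For $v\ge u>0$ we thus have $G(v)\le G(u)^{v/u}$, whence $1\le u+u/(1-G(u))$. For $u\le1/2$ this yields

$$\Pr\{p(e)\le uc(e)\}\le2u, \tag{A.3}$$

and for larger $u$ the same bound is trivial.

*The lattice:* Let $\mathcal V=\{v:\partial v=0,\ |v|=0\}$ and $\mathcal L=\mathcal V\cap\mathbb Z^E$. Choose a simple directed cycle through each edge, and let $g$ be the sum of their indicator vectors. Then $\partial g=0$, $1\le g(e)\le m$, and $|g|\le km$.

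Any vector in $\ker\partial$ becomes nonnegative when a large multiple of $g$ is added. Simple directed cycles therefore span $\ker\partial$. Take a basis $\chi_0,\dots,\chi_K$ of such cycles. The $K$ vectors $|\chi_0|\chi_j-|\chi_j|\chi_0$ are independent elements of $\mathcal L$, with entries in $[-k,k]$. The centered parallelepiped that they span contains a fundamental domain $\Delta$ for $\mathcal L$ in $\mathcal V$. The entries of its points are at most $Kk/2\le\rho$ in absolute value, where $\rho=m^2/8$.

*Comparison of types with volume:* Fix a state $s$ that is final for some type, and let $N_s$ count the types ending at $s$. Their count vectors are integer points of

$$\mathcal A=\{v:\ \partial v=\mathbf 1_{z_0}-\mathbf 1_s,\ |v|=n\}.$$

The integer points of $\mathcal A$ form a coset of $\mathcal L$. By Euler's theorem, each one with positive entries is such a count vector.

Let $q$ be $(\rho+1)g$ plus the indicator of a simple path from $s$ to $z_0$. Define $q'$ in the same way with a path from $z_0$ to $s$. Then

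$$|q|,\,|q'|\le(\rho+1)km+k\le m^4/4,$$

and all entries of points of $q+\Delta$ lie in $[0,m^3]$. Put $n_+=n+|q|$ and $n_-=n-|q'|$.

Every point of $n_-\mathcal P+q'$ lies in $\mathcal A$ and has entries at least $\rho+1$. It therefore belongs to $\mu+\Delta$ for a positive integer point $\mu$ of $\mathcal A$. Hence

$$N_s\operatorname{vol}\Delta\ge n_-^K\operatorname{vol}\mathcal P\ge\tfrac12n_+^K\operatorname{vol}\mathcal P,$$

where the last step uses $|n_\pm/n-1|\le1/(4m^2)$, which follows from $n\ge m^6$.

On the other hand, the cells $\mu+q+\Delta$ of the $N_s$ types are disjoint subsets of $n_+\mathcal P$. The fraction of these types in any collection is thus at most twice the probability that $n_+p$ lies in one of their cells. On the cell of $\mu$,

$$\mu(e)\le n_+p(e)\le\mu(e)+m^3 .$$

If $\mu^+(e)>\mathrm e^ync(e)$, then $\mu(e)=\mu^+(e)$, and $p(e)\ge\mathrm e^yc(e)/2$ on the cell. By Markov's inequality, these types form a fraction at most $4\mathrm e^{-y}$.

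By (A.3), the types with $\mu^+(e)<\mathrm e^{-y}nc(e)$ form a fraction at most $4(\mathrm e^{-y}+m^5/n)$. There are none unless $\mathrm e^{-y}>1/n$, and in that case $m^5/n\le n^{-1/6}<\mathrm e^{-y/6}$. Adding the two fractions and averaging over $s$ proves the lemma. Q.E.D.

## Appendix D: Proof of Lemma 6

We apply Theorem 2b) to four schemes. Three of them are built to have very small regret when the sequence fails to reveal its machine in some particular way. Distinguishing states by their behavior on short words is a standard device in automata learning; see [6]. The use of a geometric mean to bound a Hellinger distance follows Barron and Cover [2].

Implied constants in this appendix depend only on $\alpha$ and $\varepsilon$. *Few* means $O(h/\log k)$. Note that $h/\log k\ge1$ and $\nu\ge n^\varepsilon\ge k^\varepsilon$. Fix two letters $a\ne b$, and write $za^j$ for the state reached from $z$ by reading $a$ exactly $j$ times.

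*Step 1: The set $\mathcal G$.* Let $\kappa$ be the total number of cycles of $f(\cdot,a)$ and $f(\cdot,b)$. For independent uniform permutations, $2^\kappa$ has mean $(k+1)^2$. Conditioning on strong connectivity multiplies probabilities by at most $k$. Hence $\kappa=O(t+\log k)$ for all but a fraction $\mathrm e^{-t}$ of $\mathcal J$. Fix such a machine $F$. In particular, $\kappa=O(h/\log k)$.

Delete one edge from each cycle of letter $a$, and extend the remaining edges with that label to a spanning tree. Do the same for $b$. Fewer than $\kappa$ edges are added in all, and any common edge of the two trees is an added one. Thus $\beta<\kappa$, and $(\beta+1)(t+\log m)=O(h)$. By Theorem 2b), there is a constant $C_0$ such that each scheme satisfies

$$r_{\mathcal M}(x|F)\ge\frac K2\log\nu-C_0h \tag{A.4}$$

outside a set of $U_F$-measure $\mathrm e^{-t}$.

Put $(F,x)$ in $\mathcal G$ if (A.4) holds for the scheme $U_F$ and for the three schemes defined in Steps 2, 3, and 5. None of these schemes depends on $x$. Then $W(\mathcal G)\ge1-5\mathrm e^{-t}$, and (A.4) for $U_F$ is assertion i). To prove ii), fix $(F,x)\in\mathcal G$.

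*Step 2: Most counts are close to $\nu$.* Let $\omega_0$ be the density $\omega_p$ with $p\equiv1/m$. For the scheme $\mathcal M(\omega_0)$, (16) and (A.4) give $D(x)=O(h)$. Set

$$d=\lceil48/\varepsilon\rceil,\qquad\gamma=\frac1{8d},\qquad\eta=\nu^{-1/8}.$$

Call a state *regular* if $\nu^{1-\gamma}\le\mu^+(e)\le\nu^{1+\gamma}$ for all edges leaving it. On these edges $\mu=\mu^+$. Every other state contributes at least $\gamma\varepsilon\log k$ to $D(x)$, so few states are irregular.

Call $z$ *good* if $z,za,\dots,za^{d-1}$ are distinct and regular. An irregular state spoils at most $d$ states, and so does a cycle of $a$ of length less than $d$. Hence all but few states are good.

*Step 3: Few states look alike.* Put

$$\hat\varphi(z)=\log\frac{\mu^+(z,a)}{\mu^+(z,b)},\qquad\varphi_\xi(z)=\xi(z,a)-\xi(z,b).$$

Two distinct good states $y,y'$ are *twins* if $|\hat\varphi(ya^j)-\hat\varphi(y'a^j)|\le\eta$ for all $0\le j<d$.

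Let $s=\lceil(C_0+9)h/\log k\rceil$. Let $\mathcal B$ be the set of $\xi$ for which there are $s$ pairs of states $y_i\ne y_i'$ such that the $sd$ states $y_ia^j$ are all different and

$$|\varphi_\xi(y_ia^j)-\varphi_\xi(y_i'a^j)|\le5\eta\qquad(1\le i\le s,\ 0\le j<d).$$

For fixed pairs, consider the graph joining $y_ia^j$ to $y_i'a^j$. It has no loops, because $a$ acts as a permutation. It has at least $sd$ nonisolated vertices, so it contains a forest with at least $sd/2$ edges. Under $\omega_0$, the variables $\varphi_\xi(z)$ are independent, with densities at most $1/16$. Exposing them outward from the roots of the forest, each forest constraint has conditional probability at most $\eta$. Therefore

$$\omega_0(\mathcal B)\le k^{2s}\eta^{sd/2}\le k^{-s}.$$

Let $\omega_1$ be $\omega_0$ conditioned on $\mathcal B$, or $\omega_0$ itself if $\mathcal B$ is empty. (If $\mathcal B$ is nonempty, it contains a neighborhood of the origin.) The scheme for this step is $\mathcal M(\omega_1)$.

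Suppose that at least $2ds$ states have a twin. We can greedily choose $s$ of them with disjoint paths $y,ya,\dots,ya^{d-1}$, since each choice rules out fewer than $2d$ candidates. By (17), $|\varphi_\xi-\hat\varphi|\le2\eta$ at regular states whenever $\xi\in\Xi(x)$. Thus $\Xi(x)\subset\mathcal B$, and $\omega_1\ge k^s\omega_0$ on $\Xi(x)$. The proof of (16) then gives

$$r_{\mathcal M(\omega_1)}(x|F)\le\frac K2\log\nu+8m-s\log k,$$

which contradicts (A.4). Consequently, the set $S^*$ of good states without a twin contains all but few states.

*Step 4: The states of $S^*$ are separated.* Equip $F$ with the empirical probabilities $\mu(z,\cdot)/\mu(z)$, taken uniform where $\mu(z)=0$. Let $Q_z$ be the resulting law of the next $d$ letters from state $z$, and write $Q_z(v)$ for the probability of a prefix $v$. Let $H(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$.

Let $y\ne y'$ lie in $S^*$. For some $j<d$, the values $\hat\varphi(ya^j)$ and $\hat\varphi(y'a^j)$ differ by more than $\eta$. Now

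$$\hat\varphi(ya^j)=\log Q_y(a^ja)-\log Q_y(a^jb),$$

and likewise for $y'$. So $|\log Q_y(v)-\log Q_{y'}(v)|>\eta/2$ for one of the two words $v\in\{a^ja,a^jb\}$. By regularity, both probabilities are at least $(\nu^{-2\gamma}/\alpha)^d=\alpha^{-d}\nu^{-1/4}$. Hence

$$H(Q_y,Q_{y'})\ge\Big|\sqrt{Q_y(v)}-\sqrt{Q_{y'}(v)}\Big|\ge\sigma,\qquad\sigma=\tfrac14\alpha^{-d/2}\nu^{-1/4}. \tag{A.5}$$

*Step 5: A best-fitting machine predicts like $F$.* By a fixed rule depending only on $x$, choose $F'\in\mathcal J$ maximizing $P_{F'}(x)$. Let $f'$, $z_i'$, and $Q'_z$ be its next-state function, state sequence, and empirical $d$-letter laws. Put $H_i=H(Q_{z_i},Q'_{z_i'})$. We claim that

$$\sum_{0\le i\le n-d}H_i^2=O(h\log n). \tag{A.6}$$

Call a machine of $\mathcal J$, equipped with the empirical probabilities of some $n$-sequence, a *source*. There are at most $k^m(n+1)^m\le(n+1)^{2m}$ sources.

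For any two sources and any offset $0\le j<d$, define a scheme as follows, with $Q$, $Q'$, and $H_i$ referring to those sources. At each time $i\equiv j\pmod d$ with $0\le i\le n-d$, give the next block $v\in A^d$ the probability

$$\frac{\sqrt{Q_{z_i}(v)\,Q'_{z_i'}(v)}}{1-H_i^2/2}.$$

These numbers sum to one; use the uniform distribution if the denominator vanishes. Give probability $1/\alpha$ to each letter outside the blocks. There are fewer than $2d$ such letters. The scheme $\mathcal M$ for this step is the uniform mixture over all pairs of sources and all offsets.

The component formed from the empirical sources of $F$ and $F'$ on $x$, with the best offset, gives $x$ probability at least

$$\alpha^{-2d}\sqrt{P_F(x)P_{F'}(x)}\,\exp\Big(\frac1{2d}\sum_{0\le i\le n-d}H_i^2\Big).$$

Since $P_{F'}(x)\ge P_F(x)$, we have $r_{\mathcal M}(x|F)\le O(m\log n)-\sum_iH_i^2/(2d)$. With (A.4), this proves (A.6).

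*Step 6: Describing $F$ from $F'$.* Call a time $i\in\{0,\dots,n\}$ *bad* if $i>n-d$ or $H_i\ge\sigma/2$. By (A.6), there are $O(\nu^{1/2}h\log n)$ bad times. Call an edge of $F$ *matched* if both its ends are in $S^*$ and it is traversed at least once between two consecutive times that are not bad.

Few edges have an end outside $S^*$, because each state meets at most $2\alpha$ edges. Every other edge is traversed at least $\nu^{7/8}$ times, so only $O(\nu^{-3/8}h\log n)$ of those are unmatched. Since $\nu\ge n^\varepsilon$, this number is $O(h/\log k)$. Thus all but few edges are matched.

For a state $z'$ of $F'$, define $\psi(z')=y$ if $y\in S^*$ and $H(Q_y,Q'_{z'})<\sigma/2$. By (A.5) there is at most one such $y$, so $\psi$ is a partial function. For each matched edge $(z,a')$, there is a state $z'$ with

$$\psi(z')=z,\qquad\psi(f'(z',a'))=f(z,a').$$

In particular, few states have no preimage under $\psi$. Both machines have $k$ states, so the states with several preimages are no more numerous than those with none.

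Choose a permutation $\pi$ of $\{1,\dots,k\}$ that sends each state with a unique preimage to that preimage. On every matched edge whose two ends have unique preimages, and hence on all but few edges,

$$f(z,a')=\pi^{-1}\big(f'(\pi(z),a')\big).$$

Since $x$ determines $F'$, the machine $F$ is specified by $\pi$, the set of remaining edges, and their end states. There are at most $k!\,2^mk^{O(h/\log k)}=k!\,\mathrm e^{O(h)}$ possibilities. This proves ii). Q.E.D.
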